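# A Short Proof of the Trade-off between Payoff and Model Rewards under Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the characterization, due to Nguyen, Low, and Jaillet, of fair rewards in collaborative machine learning under budget constraints. For every monotone value function and all nonnegative budgets, their properties allow no allocation other than the one given by their linear program. We derive this from weaker hypotheses: every party either receives the optimal model or exhausts its budget, and some party receives the optimal model. Two perturbations show that the solution of the program meets these hypotheses, and one summation shows that no other allocation does. Zero budgets need no separate argument. The original proof also claims that the solution is budget efficient when affordability is judged by the unadjusted revenues. We refute that claim with three parties and prove it with the adjusted revenues instead.

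## 1 Introduction

In collaborative machine learning (ML), parties pool their data and are rewarded with money, with models [6], or with both. Nguyen, Low, and Jaillet [4] let each party pay the others for the improvement of its model, at prices given by the conditional Shapley value. A party with an insufficient budget pays less and receives a weaker model. Their main result [4, Lemma 4.1] is that a few desirable properties determine this adjustment through a linear program (LP).

Their proof [4, Apps. G and H] consists of two existence arguments, a domination lemma, and a second extremal argument for uniqueness. A further proof, with three cases and a limit in the budgets, shows that some party receives the optimal model.

The LP is an instance of the financial clearing problem of Eisenberg and Noe [2], with payoff flows as liabilities and budgets as outside assets. Their uniqueness theorem and its later simplifications (see [1, Sec. 4.4]) assume a regularity condition that fails when all budgets are zero. Stachurski [7] dispenses with regularity by using a fixed-point theorem for concave maps, but he assigns zero payments to a system without cash, which is in general not the solution required here. The closest result is that of Calafiore, Fracastoro, and Proskurnikov [1, Lemma 1]. They show that the LP solution is the only clearing vector in which every sink component of the liability graph contains a bank that pays in full. Deducing our theorem from theirs would require an additional analysis of the sink components.

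Our proof uses none of these results. It needs no fixed-point theorem, graph decomposition, or limit in the budgets. Its main step (Lemma 4.2) is a single summation showing that, for conditional Shapley values, *one* party paying in full is enough to identify the solution. This is false for general liabilities, as two disjoint cycles of debt without cash show.

Several ingredients are known. The reduction to scaling parameters is from [4] and is reproved here. Raising a coordinate with a slack budget appears in [2, 4], and summing balances over a set of parties appears in [2]. Comparing one solution with a multiple of another is standard for concave maps (e.g., [3]), and taking the absolute value of a kernel vector is standard in Perron–Frobenius theory. The statement of Lemma 4.1 below also follows from [1, Lemma 1].

One claim of [4] needs a correction. We prove its uniqueness assertion and its weak efficiency result in full. However, the LP solution need not satisfy the budget efficiency as worded in [4, App. G.2], because that property can be unsatisfiable. Sec. 5 gives the counterexample and proves the corrected claim.

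## 2 Brief Review of The Conditional Shapley Value

Let $N=\{1,\dots,n\}$ with $n\ge2$ be the set of parties, and let $v(C)$ be the value of the model trained on the data of $C\subset N$. We write $i$ for $\{i\}$ and $\Delta_v(j|C)\triangleq v(C\cup j)-v(C)$. As in [4], $v$ is *monotone*, i.e., $\Delta_v\ge0$.

Fix a party $i$. For a real function $w$ on the coalitions containing $i$, let $p_{ij}(w)$ denote the payoff flow from $i$ to $j\ne i$. Four fairness properties are required, in which $C$ ranges over coalitions containing $i$.

**Fair cost.** $\sum_{j\ne i}p_{ij}(w)=w(N)-w(i)$.

**Conditional symmetry.** If $\Delta_w(j|C)=\Delta_w(k|C)$ whenever $j,k\notin C$, then $p_{ij}(w)=p_{ik}(w)$.

**Conditional dummy party.** If $\Delta_w(j|C)=0$ for all $C$, then $p_{ij}(w)=0$.

**Linearity.** $p_{ij}(w)$ is linear in $w$.

These properties hold exactly when $p_{ij}(w)$ is the *conditional Shapley value*

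$$\varphi_{j|i}(w)\triangleq\frac1{(n-1)!}\sum_{\pi\in\Pi_i}\Delta_w(j|P^j_\pi),\tag{1}$$

where $\Pi_i$ is the set of orderings of $N$ with $i$ first, and $P^j_\pi$ is the set of predecessors of $j$ in $\pi$.

The argument is Shapley's [5]. Formula (1) satisfies the first property by telescoping, the second by exchanging $j$ and $k$, and the other two by inspection. Conversely, the functions $w_T(C)\triangleq\mathbb 1_{T\subset C}$ for $T\subset N\setminus i$ form a basis, since they are triangular with respect to inclusion. The first three properties force $p_{ij}(w_T)$ to be $1/|T|$ for $j\in T$ and $0$ otherwise, and linearity determines the rest.

We abbreviate

$$a_{ij}\triangleq\varphi_{j|i}(v)\ge0,\qquad a_{ii}\triangleq0,\qquad c_i\triangleq\sum_j a_{ij}=v(N)-v(i).$$

For $w=v$, the terms of (1) are nonnegative, and every coalition containing $i$ but not $j$ occurs as some $P^j_\pi$. Hence,

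$$a_{ij}=0\quad\Longrightarrow\quad v(C\cup j)=v(C)\ \text{ for all }C\ni i.\tag{2}$$

## 3 Fair Adjustment under Budget Constraints

Party $i$ has a budget $b_i\ge0$. An *adjustment* $\vec v\,'=(v'_i)_{i\in N}$ assigns to each party $i$ a function $v'_i$ on the coalitions containing $i$. The party receives a model of value $v'_i(N)$ and the payoff

$$p_i(\vec v\,')\triangleq\sum_{j\ne i}\big(p_{ji}(v'_j)-p_{ij}(v'_i)\big).$$

Its payoff without any adjustment is denoted by $p_i(v)$. We take the following properties in the form in which [4, Apps. G and H] use them.

**Feasibility & individual rationality.** $v(i)\le v'_i(C)\le v(C)$ for all $i$ and $C\ni i$.

**Marginal contribution consistency.** For each $i$, there is $\lambda_i\ge0$ such that $\Delta_{v'_i}(j|C)=\lambda_i\Delta_v(j|C)$ for all $C\ni i$ and $j\notin C$. (The value $0$ is allowed, as in the statement of [4, Lemma G.1].)

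**Budget constraints.** $-p_i(\vec v\,')\le b_i$ for all $i$.

**Budget efficiency.** If $-p_i(v)\le b_i$, then $v'_i(N)=v(N)$. Otherwise, $-p_i(\vec v\,')=b_i$.

**Weak efficiency.** $v'_k(N)=v(N)$ for some $k$.

We call an adjustment *admissible* if it has the first three properties. We also use the following weakening of budget efficiency, which is the absolute priority rule of [2].

**Budget exhaustion.** For each $i$, $v'_i(N)=v(N)$ or $-p_i(\vec v\,')=b_i$.

For $\lambda\in\mathbb R^n$, define the net payments $q_i(\lambda)\triangleq\lambda_ic_i-\sum_j\lambda_ja_{ji}$. The LP of [4] is

$$\text{maximize }\sum_i\lambda_ic_i\quad\text{subject to}\quad q(\lambda)\le b,\quad\lambda\in[0,1]^n.\tag{P}$$

If $c_i=0$, then $v$ is constant on the coalitions containing $i$, and $\lambda_i$ affects neither $v'_i$, nor $q$, nor the objective. Throughout, we therefore fix

$$\lambda_i=1\quad\text{whenever }c_i=0.\tag{3}$$

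**Theorem 3.1.** *Let $v$ be monotone and $b\ge0$. With the convention (3), (P) has a unique optimal solution $\lambda^*$. Define $\vec v^{\,*}$ by*

$$v_i^*(C)\triangleq\lambda_i^*v(C)+(1-\lambda_i^*)v(i)\quad\text{for all } C\ni i.$$

*(a) The adjustment $\vec v^{\,*}$ is admissible and satisfies budget exhaustion and weak efficiency. It is the only such adjustment.*

*(b) Every admissible adjustment that satisfies budget efficiency equals $\vec v^{\,*}$. If $b\ne0$, so does every admissible adjustment that satisfies budget exhaustion.*

*(c) The fair payoff flows of $\vec v^{\,*}$ are $p_{ij}(v_i^*)=\lambda_i^*\varphi_{j|i}(v)$.*

## 4 Proof of Theorem 3.1

Sec. 4.1 restates the properties in terms of $\lambda$. Sec. 4.2 shows that an optimal solution to (P) has the properties in (a). Sec. 4.3 shows that a vector with these properties dominates every feasible vector, from which the theorem follows.

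### 4.1 From Adjustments to Scaling Parameters

By marginal contribution consistency, $v'_i-\lambda_iv$ does not change when a party joins a coalition containing $i$, so it is constant. Feasibility & individual rationality gives $v'_i(i)=v(i)$. Therefore,

$$v'_i(C)=\lambda_iv(C)+(1-\lambda_i)v(i).\tag{4}$$

In particular, $v'_i(N)=v(i)+\lambda_ic_i$. Since this is at most $v(N)$, we have $\lambda_i\in[0,1]$, and $v'_i(N)=v(N)$ exactly when $\lambda_i=1$. Conversely, (4) with $\lambda_i\in[0,1]$ satisfies both properties. From (1),

$$p_{ij}(v'_i)=\lambda_ia_{ij},\qquad -p_i(\vec v\,')=q_i(\lambda).\tag{5}$$

Thus, (4) identifies the admissible adjustments with the feasible solutions to (P). Budget exhaustion and weak efficiency become, respectively,

$$\lambda_i<1\ \Longrightarrow\ q_i(\lambda)=b_i\quad\text{for all }i,\tag{E}$$

$$\lambda_k=1\quad\text{for some }k.\tag{W}$$

Flows within a set of parties cancel, so for all $x\in\mathbb R^n$ and $S\subset N$,

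$$\sum_{i\in S}q_i(x)=\sum_{i\in S,\ j\notin S}(x_ia_{ij}-x_ja_{ji}).\tag{6}$$

In particular, $\sum_{i\in N}q_i(x)=0$.

### 4.2 The Existence of $\lambda$

**Lemma 4.1.** *Every optimal solution $\lambda$ to (P) satisfies (E) and (W).*

*Proof.* By (3), raising a coordinate that is below $1$ strictly increases the objective.

Suppose $\lambda_i<1$ and $q_i(\lambda)<b_i$. Raising $\lambda_i$ does not increase $q_j$ for $j\ne i$, so a small increase is feasible. This contradicts optimality and proves (E).

Suppose $\lambda_i<1$ for all $i$. Since $\sum_iq_i\equiv0$, the linear map $q$ is singular, so $q(z)=0$ for some $z\ne0$. The vector $|z|\triangleq(|z_i|)_{i\in N}$ satisfies $q(|z|)\le0$, because

$$|z_i|\,c_i=\Big|\sum_jz_ja_{ji}\Big|\le\sum_j|z_j|\,a_{ji}.$$

Hence, $\lambda+\epsilon|z|$ is feasible for small $\epsilon>0$. This contradicts optimality and proves (W). ∎

### 4.3 The Uniqueness of $\lambda$

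**Lemma 4.2.** *If $\lambda$ and $\mu$ are feasible for (P) and $\lambda$ satisfies (E) and (W), then $\mu\le\lambda$.*

*Proof.* Let $\lambda_k=1$, and suppose $\mu_h>\lambda_h$ for some $h$. Choose $t>1$ with $\mu_h>t\lambda_h$, and define

$$d\triangleq\mu-t\lambda,\qquad S\triangleq\{i:d_i>0\}.$$

Then $d_h>0>d_k$. Each $i\in S$ has $\lambda_i<\mu_i\le1$, so (E) gives $q_i(d)\le b_i-tb_i\le0$. By (6),

$$0\ \ge\ \sum_{i\in S}q_i(d)=\sum_{i\in S,\ j\notin S}\big(d_i\,a_{ij}+|d_j|\,a_{ji}\big).$$

Every product on the right is nonnegative, so all of them vanish. In particular, $a_{hj}=0$ for all $j\notin S$, and $a_{ki}=0$ for all $i\in S$. By (2), the parties outside $S$ add no value once $h$ is present, and the parties in $S$ add no value once $k$ is present. Since $k\notin S$,

$$v(h)=v\big(h\cup(N\setminus S)\big)=v(N).$$

Thus, $c_h=0$, and (3) gives $\lambda_h=1$. This contradicts $\lambda_h<\mu_h\le1$. ∎

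*Proof of Theorem 3.1.* The feasible set of (P) is compact, and it contains the vector with $\lambda_i=0$ whenever $c_i>0$. Hence, an optimal solution exists. Every optimal solution satisfies (E) and (W) by Lemma 4.1. Any two feasible vectors satisfying (E) and (W) dominate each other by Lemma 4.2, so they coincide. This proves the uniqueness of $\lambda^*$ and part (a). Part (c) is (5).

For (b), budget efficiency implies budget exhaustion, so by (a) it remains to check (W) in both statements. Under budget efficiency, (W) holds because the payoffs $p_i(v)$ sum to zero, so that $-p_k(v)\le0\le b_k$ for some $k$. Under budget exhaustion, a failure of (W) gives $\sum_ib_i=\sum_iq_i(\lambda)=0$, i.e., $b=0$. ∎

## 5 Remarks on Budget Efficiency

**Remark 5.1 (Budget efficiency can be unsatisfiable).** Let $N=\{1,2,3\}$ and $v(C)=\sum_{i\in C}i$. Then $a_{ij}=j$ for $j\ne i$, and

$$q_i(\lambda)=6\lambda_i-i(\lambda_1+\lambda_2+\lambda_3).$$

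The unadjusted net payments are $q(1,1,1)=(3,0,-3)$, so budget efficiency forces $\lambda_2=\lambda_3=1$. It follows that

$$2q_1(\lambda)+5q_2(\lambda)=2(5\lambda_1-2)+5(2-2\lambda_1)=6.$$

Hence, no admissible adjustment is budget efficient when $2b_1+5b_2<6$. The reason is that party 2 relies on revenue which party 1 cannot pay. This refutes Statement 1 of [4, App. G.2], whose proof bounds a net payment from below where an upper bound is needed.

**Remark 5.2 (The corrected claim).** Let $R_i\triangleq\sum_j\lambda_ja_{ji}$ be the revenue that party $i$ actually receives. For a feasible $\lambda$, the cost $\lambda_ic_i$ is at most $c_i$ and at most $b_i+R_i$. Condition (E) says that one of these bounds is attained, i.e.,

$$\lambda_ic_i=\min(c_i,\ b_i+R_i).$$

Equivalently, party $i$ receives the optimal model if $c_i-R_i\le b_i$, and spends exactly $b_i$ otherwise. Budget exhaustion is therefore budget efficiency with affordability judged by the adjusted revenue. By Theorem 3.1(a), $\vec v^{\,*}$ always has this property.

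**Remark 5.3 (Zero budgets).** In the example of Remark 5.1 with $b=0$, every $\lambda=s\,(1/3,\,2/3,\,1)$ with $s\in[0,1]$ has $q(\lambda)=0$, so it is feasible and satisfies (E). Weak efficiency selects $s=1$. It therefore cannot be omitted from the characterization in Theorem 3.1(a).
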